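# Phase boundaries for maximum likelihood in heavy-tailed reference-ratio regression

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Cauchit or Student $t$ link and at least three categories, a reference-ratio likelihood can attain its maximum on separated data and fail to attain it on overlapping data. We determine which outcome occurs for Gaussian alternative-specific covariates of growing dimension. For sample size $n$, dimension $p=n^\alpha$ and signal strength $n^\nu$, we find the exact curve in the $(\alpha,\nu)$ plane across which the probability of existence passes from one to zero. For large $\alpha$ the curve lies strictly inside the plateau regime, where the separation conditions are not decisive. There the estimator exists when a single observation lies on the wrong side of the true hyperplane by more than about $(p/n)^{3/4}$, and otherwise it does not. For the Cauchit link the critical exponent is free of the dimension, and we obtain the limiting probability of existence in the critical window. When $p/n$ tends to a small constant, the heavy-tailed estimator exists at every fixed signal strength, even on logit data that are completely separated with probability tending to one.

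## 1 Introduction

Regression models for a nominal response are usually fitted by maximum likelihood, and the first question about a fit is whether the maximum is attained. For binary and multinomial logit models it is attained exactly when the data overlap (Silvapulle, 1981; Albert and Anderson, 1984). Sablica et al. (2026a) extend this criterion to a wide class of categorical models, and it can be checked by linear programming (Rusch et al., 2026).

For random covariates the criterion becomes a sample size requirement. Cover (1965) found the threshold for binary data without signal. Candès and Sur (2020) found it for Gaussian logistic regression, where the critical ratio $p/n$ tends to zero as the signal strength $t$ grows, and Tang and Ye (2020) treat other binary links and designs. Chardon et al. (2024) show that order $pt$ observations are necessary and sufficient for a strong logistic signal; see also Kuchelmeister and van de Geer (2024). All of these thresholds are thresholds for separation.

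Sablica et al. (2026b) discovered that separation does not govern existence in the reference-ratio models of Peyhardi et al. (2015) when the odds are regularly varying. Quasi-one-vs-all separation rules out a maximizer, and the absence of an escape direction ensures one. Between these conditions lies their plateau regime, in which they construct data sets with either outcome. These examples do not tell us which outcome is typical, or how much protection against separation a heavy-tailed link gives. Work on nonconcave likelihoods in high dimension, such as Mei et al. (2018) and Liu et al. (2026), concerns bounded parameter sets or stationary points. The plateau regime requires a comparison of all finite parameter values with the boundary.

We carry out this comparison. Theorems 1 and 2 show that the deciding quantity is the largest distance by which an observation violates the true hyperplane. Theorem 3 gives the resulting phase boundary for every Student $t$ link with at least one degree of freedom. For the Cauchit link, the required sample size is of order $t$ up to a logarithm, whatever the exponent $\alpha<1$, in place of the logistic order $pt$. Both anomalies found by Sablica et al. (2026b) turn out to have probability tending to one on open sets of parameters.

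The critical distance has a simple explanation. Put $r=p/n$. Escape directions lie within an angle of order $r$ of the truth. Comparisons between nonreference categories contribute a score of size about $(np)^{1/2}$, so the boundary log-likelihood varies by about $r(np)^{1/2}$ over these directions. Moving one normalized predictor by $u$ uses a fraction $u^2/(r^2p)$ of this freedom and costs $u^2r^{-3/2}$. An escape direction must pay this cost for each violation. A finite parameter can give up the observation at a logarithmic cost. The two costs balance near $u=r^{3/4}$.

The main tool for proving this is Lemma 4, a leave-one-out bound for global maxima that needs monotonicity but no concavity. Leave-one-out analysis of convex estimators is due, among others, to El Karoui et al. (2013), and the rotation of two Gaussian vectors that we use is familiar from Pisier (1986). We also use the comparison inequality of Gordon (1988), a bracketing argument in the manner of Wong and Shen (1995), and a least-squares dual certificate as in Fuchs (2004).

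We now specify the model. Fix $J\ge3$ and put $m=J-1$. Let $\tau$ be a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$ with $\tau(0)=1$, and let $\lambda=\log\tau$. With $z_{iJ}=0$, the response probabilities and the log-likelihood are
$$
h_{ij}(\beta)=\frac{\tau(z_{ij}^{\mathsf T}\beta)}{\sum_{k=1}^J\tau(z_{ik}^{\mathsf T}\beta)},\qquad \ell(\beta)=\sum_{i=1}^n\log h_{i,y_i}(\beta).
$$

**Definition 1 (Power link).** The link is a power link of index $\rho\ge1$ if $\lambda$ is continuously differentiable, $\lambda'>0$ and, with $\rho_0=\min(\rho,2)$,
$$
|s|\lambda'(s)=\rho+O(|s|^{-\rho_0})\qquad(|s|\to\infty).
$$

The Student $t$ link with $\rho\ge1$ degrees of freedom is a power link, as follows by expanding $\lambda'=F'/\{F(1-F)\}$ for its distribution function $F$. The Cauchit link is the case $\rho=1$. Integration gives, for all real $s$ and some $c_+>0$,
$$
\lambda'(s)\asymp\frac1{1+|s|},\qquad \tau(s)\asymp(1+|s|)^{\rho\operatorname{sign}s},\qquad \tau(s)=c_+s_+^\rho+O\{(1+s_+)^{\rho-\rho_0}\}. \tag{1}
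$$

The fitted link $\tau$ is always a power link. The covariates $z_{ij}$, $j\le m$, are independent $N_p(0,\Sigma)$ vectors with $\Sigma$ nonsingular. The responses follow a reference-ratio model with odds $\tau_0$ and parameter $\beta_0$, and the signal strength is $t=(\beta_0^{\mathsf T}\Sigma\beta_0)^{1/2}>0$. The model is correctly specified if $\tau_0=\tau$. After a linear change of coordinates, $\Sigma=I_p$ and $\beta_0=(t,0,\ldots,0)^{\mathsf T}$.

Throughout, $L=\log n$, $r=p/n$ and $n^\varepsilon\le p\le\kappa_0n$. Here $\varepsilon>0$ is fixed and $\kappa_0=\kappa_0(J,\tau)>0$ is sufficiently small. We write whp for "with probability tending to one". Positive constants $c,C$ depend on $J$ and $\tau$, and from Section 4 onwards also on $\varepsilon$. The lemmas are proved in the Supplementary Material.

## 2 Escape geometry

We call an observation $i$ a row, and a pair $e=(i,j)$ with $j\le m$ an entry. Write $z_e=(\xi_e,w_e)$ with $\xi_e\in\mathbb R$, and stack the vectors $w_e^{\mathsf T}$ into an $nm\times(p-1)$ matrix $W$. This matrix is standard Gaussian and independent of $(\xi,y)$. At $\beta=T(1,\theta)$ the vector of predictors is $T(\xi+W\theta)$.

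Put $\sigma_{ij}=1$ if $y_i=j$, and $\sigma_{ij}=-1$ otherwise. Moving predictor $e$ in the direction $\sigma_e$ increases the likelihood. We call such a move favourable.

**Definition 2 (Depth).** An entry $e=(i,j)$ is constrained if $y_i\in\{j,J\}$. Its depth is then the negative part $(\sigma_e\xi_e)_-$, and other entries have depth zero. Let $M$ be the largest depth and $Q$ the sum of the squared depths. The critical depth is
$$
d_n=\min(r^{3/4},\,rp^{1/2}).
$$

Let
$$
\mathcal C=\{v:\ \sigma_ez_e^{\mathsf T}v\ge0\text{ for every constrained }e\}.
$$
This cone contains all separating directions and all escape directions of Sablica et al. (2026b). A vector satisfying its inequalities strictly is an escape direction. Since $h_{ij}\le\tau(z_{ij}^{\mathsf T}\beta)$ and $h_{iJ}\le1/\tau(z_{ij}^{\mathsf T}\beta)$, a divergent sequence on which $\ell$ is bounded below has all its limiting directions in $\mathcal C$. In particular, a maximizer exists if $\mathcal C=\{0\}$.

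We use three standard Gaussian bounds, conditionally on $(\xi,y)$ (Vershynin, 2018).

- For a given vector $v$, $\|W^{\mathsf T}v\|\le2p^{1/2}\|v\|$ except with probability $e^{-cp}$.
- For a given diagonal matrix $A$, whp $\|AW\|_{\rm op}\le C(\|A\|_{\rm F}+p^{1/2}\|A\|_{\rm op})$. In particular $\|W\|_{\rm op}\le Cn^{1/2}$.
- The submatrix formed by $o(p)$ given vectors $w_e^{\mathsf T}$ whp has least singular value at least $p^{1/2}/2$.

The rows with $y_i=J$, which we call reference rows, contribute at most $-V(\beta)/2$ to $\ell(\beta)$, where
$$
V(\beta)=\sum_{i:\,y_i=J}\min\{\tau(z_{i1}^{\mathsf T}\beta),1\}.
$$

**Lemma 1 (Reference rows fix the direction).** There is $K=K(J)\ge1$ such that, for any nonrandom $\omega\in[Kr,1]$, the following hold whp. Every nonzero $v\in\mathcal C$ is a positive multiple of some $(1,\theta)$ with $\|\theta\|\le2\omega$. Every $\beta$ with $V(\beta)<cn\omega$ equals $T(1,\theta)$ with $T\ge1/\omega$ and $\|\theta\|\le2\omega$.

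From now on $R=2Kr$, and $G$ is a standard Gaussian vector in $\mathbb R^{nm}$ independent of the data.

**Lemma 2 (Convex feasibility).** Let $\mathcal K\subset\mathbb R^{nm}$ be a compact convex set determined by $(\xi,y)$, and let $r_0>0$. Conditionally on $(\xi,y)$, the probability that no $\theta$ with $\|\theta\|\le r_0$ has $W\theta\in\mathcal K$ is at most
$$
2\Pr\{\operatorname{dist}(r_0G,\mathcal K)>r_0p^{1/2}/2\mid\xi,y\}+o(1).
$$

We take $r_0=c_0r$ with $c_0\le1$ small. The variables $(r_0|G_e|-|\xi_e|/4)_+^2$ are independent, with means $O(r_0^3)$ and variances $O(r_0^5)$. Hence whp
$$
\sum_e(r_0|G_e|-|\xi_e|/4)_+^2\le r_0^2p/64. \tag{2}
$$

**Proposition 1 (Escape and overlap).** The following hold whp.

(a) If $\mathcal C\ne\{0\}$, then $Q\le Cr^2p$.

(b) If $Q\le cr^2p$, then an escape direction exists.

(c) If $\tau_0=\tau$, then the data overlap.

*Proof.* (a) By Lemma 1 there is $(1,\theta)\in\mathcal C$ with $\|\theta\|\le R$. Let $v_e$ be $\sigma_e$ times the depth of $e$. Then $Q\le v^{\mathsf T}W\theta\le2R(pQ)^{1/2}$.

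(b) Obtain $\tilde\xi$ from $\xi$ by replacing each constrained entry by $\sigma_e|\xi_e|$, so that $\|\tilde\xi-\xi\|^2=4Q$. Let $\mathcal K$ consist of the vectors $x$ with $|\xi_e+x_e-\tilde\xi_e|\le|\xi_e|/2$ for all $e$. By (2), $\operatorname{dist}(r_0G,\mathcal K)\le2Q^{1/2}+r_0p^{1/2}/8$. Lemma 2 supplies $\theta$ with $W\theta\in\mathcal K$, and $(1,\theta)$ satisfies all constraints strictly.

(c) By (1), whp at least $cn$ rows have $y_i=1$, $\xi_{i1}\in[1,2]$ and all other entries in $[3,4]$. A separating direction lies in $\mathcal C$, so it can be written $(1,\theta)$ with $\|\theta\|\le R$. It must move some entry of each of these rows by at least $1/2$. This gives $cn\le\|W\theta\|^2\le CnR^2$, which is false for small $\kappa_0$. ∎

Suppose that $\tau_0=\tau$. On $(0,\infty)$ the depth of an entry has a density comparable to $e^{-u^2/2}(1+tu)^{-\rho}$. The upper bound follows from the bounds on $h_{ij}$ and $h_{iJ}$ above. The lower bound comes from reference rows whose other entries are negative. For $1/t\le u\le1$ put $N(u)=nt^{-\rho}u^{1-\rho}$. The number of rows with an entry deeper than $u$ is binomial, and its mean lies in
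$$
[\,cN(u),\ CN(u)\log(2/u)\,]. \tag{3}
$$
Integrating the density also gives
$$
\begin{aligned}
&\mathbb E(Q;M\le u)\le CN(u)u^2,\qquad \mathbb EQ\le Cnt^{-\rho}&&(\rho<3),\\
&\mathbb EQ\le Cnt^{-3}\log(2t)&&(\rho\ge3).
\end{aligned} \tag{4}
$$

## 3 Existence in the plateau regime

### 3.1 The cost of moving one predictor

For a row with response $y$, let $f_T(a)$ be the negative log-likelihood at predictors $Ta$, where $a\in\mathbb R^m$. We call it the loss of the row. If $y\le m$ and $a_y>0$, its limit as $T\to\infty$ is
$$
f_\infty(a)=\log\sum_{k\le m}(a_k)_+^\rho-\rho\log a_y .
$$
If $y=J$ and all $a_k\le-u<0$, then $f_T(a)\le C/(Tu)$. Write $\zeta(a)=\min_k|a_k|$.

**Lemma 3 (Row loss).** Let $y\le m$ and $x=a_y>0$. In (b) and (c), suppose also that $\zeta(a)>0$.

(a) $\|\nabla f_T(a)\|\le C/x$. If $Tx\ge1$, then $|f_T(a)-f_\infty(a)|\le C(Tx)^{-\rho_0}$.

(b) If $\|a'-a\|_\infty\le\omega\le x/2$ and $1/\omega\le T\le\infty$, then, wherever the gradient exists,
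$$
\|\nabla f_T(a')-\nabla f_\infty(a)\|\le\frac{C\omega}{x\max\{\omega,\zeta(a)\}}.
$$

(c) If $Tx\ge2$, then for every $a'\in\mathbb R^m$,
$$
f_T(a')\ge f_\infty(a)+\nabla f_\infty(a)^{\mathsf T}(a'-a)-C\|a'-a\|^2/x^2-C(Tx)^{-\rho_0},
$$
and the right side is at most $f_\infty(a)+1$.

To limit the influence of a row, we use the capped log-likelihood
$$
\Lambda_T(a)=-\sum_{i=1}^n\min\{f_T(a_i),\,13\rho L\}\qquad(a\in\mathbb R^{nm}).
$$
A superscript $(i)$ means that row $i$ is omitted from a sum or set to zero in a vector. Given a nonrandom interval $\mathcal T\subset[1,\infty)$ and an offset $\chi\in\mathbb R^{nm}$, put
$$
\mathcal B=\{T(1,\theta):T\in\mathcal T,\ \|\theta\|\le R\},\qquad H_\chi=\sup_{\mathcal B}\Lambda_T(\xi+\chi+W\theta).
$$

**Lemma 4 (Rotation).** Let $g,w$ be independent standard Gaussian vectors in $\mathbb R^{p-1}$. Let $\Psi:\mathcal B\times\mathbb R\to\mathbb R$ be nonrandom, bounded, continuous and nondecreasing in its second argument. Put
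$$
F(x)=\sup_{\beta\in\mathcal B}\Psi(\beta,g^{\mathsf T}\theta+x).
$$
Let $3(L/p)^{1/2}\le\varphi\le1$ and $\Delta=\varphi^2Rp^{1/2}$. The following hold with probability $1-O(n^{-4})$.

(a) Every $\beta\in\mathcal B$ with $|w^{\mathsf T}\theta|\ge12\varphi Rp^{1/2}$ satisfies $\Psi(\beta,g^{\mathsf T}\theta)\le F(-3\Delta)+1/n$.

(b) Some $\beta\in\mathcal B$, chosen as a function of $(g,w)$, satisfies
$$
\Psi(\beta,g^{\mathsf T}\theta+4\Delta)\ge F(0)-2/n,\qquad w^{\mathsf T}\theta\ge(\tan\varphi)\,g^{\mathsf T}\theta-6RL^{1/2}.
$$

Part (a) bounds from below the cost of moving the predictor $w^{\mathsf T}\theta$, and part (b) will bound it from above.

A row is a core row if $y_i=1$ and $\xi_i\in[1,2]^m$. By symmetry among the nonreference categories, whp there are at least $cn$ core rows, for every $\tau_0$ and $t$. Since $m\ge2$, their losses remain sensitive to $\theta$ as $T\to\infty$. This is how the plateau enters the next lemma.

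**Lemma 5 (No large displacement).** Let $\chi$ be determined by $(\xi,y)$, with $|\chi_e|\le1/8$ on core rows. Whp, every point of $\mathcal B$ with $\Lambda_T(\xi+\chi+W\theta)\ge H_\chi-3$ satisfies
$$
\|W\theta\|_\infty<C\min(r^{3/4}L^{1/2},\,rp^{1/2}).
$$

### 3.2 One deep observation gives existence

**Theorem 1 (Existence).** There is $C=C(J,\tau)$ such that, for every generating link $\tau_0$, every sequence of signal strengths and $n^\varepsilon\le p\le\kappa_0n$,
$$
\Pr\{M\ge C\min(r^{3/4}L^{1/2},\,rp^{1/2})\text{ and no finite maximum likelihood estimator exists}\}\to0 .
$$

*Proof.* Take $\mathcal T=\{T_1\}$ with $T_1=n^5$, and $\chi=n^{-3}\sigma$. Whp $\|\xi+W\theta\|_\infty\le n$ on $\mathcal B$, so by (1) each loss is at most $12\rho L+C$. The cap is then inactive, and $H_0$ is the value of $\ell$ at a finite point.

We first show that the offset is negligible. The joint density of $(\xi_i,y_i)$ is the Gaussian density times a function that is bounded by one and monotone in each coordinate of $\xi_i$. The laws of $(\xi_i+\chi_i,y_i)$ and $(\xi_i,y_i)$ therefore differ by at most $Cn^{-3}$ in total variation. Now $H_\chi$ is the same function of $(\xi+\chi,y,W)$ as $H_0$ is of $(\xi,y,W)$, and this function is bounded by $13\rho nL$. Hence $\mathbb E(H_\chi-H_0)\le CL/n$. Also $H_\chi\ge H_0$, because $\chi$ is favourable. Thus $H_\chi\le H_0+1$ whp.

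Consider a divergent sequence on which $\ell$ is bounded below. By Lemma 1, a subsequence has a limiting direction proportional to $(1,\theta)\in\mathcal C$ with $\|\theta\|\le R$. Put $a=\xi+\chi+W\theta$. The normalized predictors converge to $\xi+W\theta$, so by monotonicity the loss of row $i$ is eventually at least $f_T(a_i)$, where $T\to\infty$ is the first coordinate of the sequence.

Each constrained entry has $\sigma_ea_e\ge n^{-3}$. Lemma 3(a) and the bound for reference rows give $|f_T(a_i)-f_{T_1}(a_i)|\le Cn^{-2}$ for $T\ge T_1$. Along the subsequence,
$$
\limsup\ell\le\Lambda_{T_1}(a)+C/n .
$$
Membership of $\mathcal C$ forces $\|W\theta\|_\infty\ge M$. If $M$ is at least the bound in Lemma 5, then $\Lambda_{T_1}(a)<H_\chi-3\le H_0-2$. Hence $\limsup_{\|\beta\|\to\infty}\ell(\beta)\le H_0-1$, and the maximum is attained by continuity. ∎

**Corollary 1 (Existence on separated data).** Let $p/n\to\kappa\in(0,\kappa_0)$ and let $t$ be fixed.

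(a) If the data come from the multinomial logit model or from a power link, the estimator for the link $\tau$ exists whp, for every $t$.

(b) If the data come from the multinomial logit model and $t\ge t_0(\kappa,J)$, they are completely separated whp.

In case (b) the logit, probit and complementary log-log estimators fail to exist (Sablica et al., 2026b, Proposition 1), while the heavy-tailed estimator exists on the same data.

*Proof.* (a) A row has $y_i=J$ and $\xi_{i1}\in[L^{1/2},L^{1/2}+1]$ with probability at least $n^{-1/2+o(1)}$. Thus $M\ge L^{1/2}$ whp. Theorem 1 applies once $C\kappa_0^{3/4}\le1$.

(b) With $\xi_{iJ}=0$, define the margin $q_i=\xi_{i,y_i}-\max_{k\ne y_i}\xi_{ik}$. Take $r_0=c_0\kappa$. Let $\mathcal K$ consist of the vectors $x$ with $\|x\|_\infty\le n$ for which each row of $\xi+x$ has margin at least $r_0$. Put $x_i=r_0G_i$ if $q_i\ge r_0(1+2\|G_i\|)$, and $x_i=\{r_0+(q_i)_-\}\sigma_i$ otherwise. Then $x\in\mathcal K$ whp.

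As $t\to\infty$, $q_i$ converges in probability to the gap between the two largest of $\xi_{i1},\ldots,\xi_{iJ}$. By dominated convergence, $\mathbb E\|x_i-r_0G_i\|^2\le Cr_0^3$ for large $t$. For small $c_0$, the law of large numbers and Lemma 2 give a completely separating direction. ∎

## 4 Nonexistence under overlap

**Theorem 2 (Nonexistence).** Let $\tau_0=\tau$, $n^\varepsilon\le p\le n^{1-\varepsilon}$ and $t\ge n^\varepsilon/r$. Then
$$
\Pr\{M\le n^{-\varepsilon}d_n\text{ and a finite maximum likelihood estimator exists}\}\to0 .
$$

The proof occupies this section. We locate a hypothetical maximizer, show that it gives up no observation, and then show that such a point cannot solve the score equations. All probability statements are restricted to the event $M\le n^{-\varepsilon}d_n$.

By (3), this event has vanishing probability along those $n$ for which $N(n^{-\varepsilon}d_n)>L$. We may therefore assume that $N(n^{-\varepsilon}d_n)\le L$, and (4) gives
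$$
Q=O_P(n^{-\varepsilon}r^2p). \tag{5}
$$
Put $T_0=1/(rL^2)$ and $\mathcal T=[T_0,\infty)$.

### 4.1 Expansion and localization

Let $\mathcal A_\omega$ be the set of rows with $y_i\le m$ and $\xi_{ik}>-\omega$ for some $k\le m$ other than $y_i$. Rows in $\mathcal A_0$ are called contested. The superscript $(0)$ means that no row is omitted. Put $L_\rho=L$ if $\rho=1$, and $L_\rho=1$ if $\rho>1$.

**Lemma 6 (Rows with a small observed score).** Let $r\le\omega\le1/2$ and $X_i=\max(|\xi_{i,y_i}|,\omega)$. Then $\Pr(i\in\mathcal A_\omega,X_i\le x)\le CL_\rho x^2$ for $x\ge\omega$, and
$$
\sum_{\mathcal A_\omega}X_i^{-2}=O_P(nL_\rho L),\qquad\sum_{\mathcal A_\omega}\frac1{X_i\max\{\omega,\zeta(\xi_i)\}}=O_P(nL^3).
$$
Moreover, uniformly in $0\le i\le n$ and in $\beta=T(1,\theta)$ with $T\ge T_0$ and $\|\theta\|\le L^2R$,
$$
\sum_{l\in\mathcal A_\omega}(TX_l)^{-\rho_0}\le o_P(1)V^{(i)}(\beta)+O_P(nL^2)T^{-2}. \tag{6}
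$$

The gradient of $f_\infty$ is unbounded, so we expand around a modified point. Set
$$
\delta=r^{3/4}L_\rho^{-1/4}L^{-1/8},\qquad I=(nL_\rho L)^{1/2},\qquad\Gamma=rp^{1/2}I .
$$
Obtain $\bar\xi$ from $\xi$ by replacing each constrained entry by $\sigma_e|\xi_e|$, and then raising the observed entry of each contested row to $x_i=\max(|\xi_{i,y_i}|,\delta)$. Define the score vector $S$ by $S_i=-\nabla f_\infty(\bar\xi_i)$ on contested rows and $S_i=0$ elsewhere. It has favourable signs, and $\|S_i\|\le C/x_i$. Let $S^+$ retain the rows with $x_i\ge r^{3/4}L$.

Lemma 6, (5) and Markov's inequality give
$$
\begin{gathered}
\|S\|^2\le C\sum_{\mathcal A_0}x_i^{-2}=O_P(I^2),\qquad\|\bar\xi-\xi\|=O_P(rp^{1/2}L^{-1/4}),\\
\|S-S^+\|^2=O_P(nL_\rho\log L)=o_P(I^2).
\end{gathered} \tag{7}
$$
The second bound uses that $O_P(nL_\rho\delta^2)$ entries are raised, each by at most $\delta$. The third sums over $O(\log L)$ dyadic ranges of $x_i$.

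**Lemma 7 (Expansion).** Let $B_i=-\sum_{l\in\mathcal A_0,\,l\ne i}f_\infty(\bar\xi_l)$. Let $\chi$ be determined by $(\xi,y)$ and supported on contested rows, with $\|\chi\|=O_P(rp^{1/2}L^{-1/4})$. The following hold simultaneously for $0\le i\le n$.

(a) Whp, $\sup_{\mathcal B}\ell^{(i)}\ge B_i+c\Gamma$.

(b) Uniformly in $1\le k\le L^2$ and in $\beta=T(1,\theta)$ with $T\ge T_0$ and $\|\theta\|\le kR$,
$$
\Lambda_T^{(i)}(\xi+\chi+W\theta)\le B_i+S^{(i)\mathsf T}W\theta-V^{(i)}(\beta)/4+k^2o_P(\Gamma).
$$

**Lemma 8 (Localization).** Whp, every global maximizer of $\ell$ lies in $\mathcal B$.

### 4.2 Repairing an observation

Put $\eta=\varepsilon/30$ and $d=n^{-2\eta}d_n$. Since $d_n\ge n^{\varepsilon/4}r$, we have $T_0d\to\infty$. Also $M\le d$. For a contested row, let $b_i=\max_{k\ne y_i}\xi_{ik}>0$.

**Proposition 2 (Losses at a maximizer).** Whp, every global maximizer $T(1,\theta)$ of $\ell$ has $\|W\theta\|_\infty\le Cd_nL^{1/2}$. Its loss is at most $\rho\log(1+b_i/d)+C$ on each contested row, and is uniformly $o(1)$ on all other rows.

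*Proof.* Take $\varphi=n^{-\eta}d_n/(rp^{1/2})$, which lies between $3(L/p)^{1/2}$ and $n^{-\eta}$. Then
$$
n^{1/2}\Delta=2Kn^{-2\eta}d_n^2r^{-3/2}\le2Kn^{-2\eta}. \tag{8}
$$
The core rows give $\|S^{+(i)}\|\ge cn^{1/2}$ for every $i$. Put $u_i=S^{+(i)}/\|S^{+(i)}\|$ and $\chi=C\Delta n^{-1/2}S^+$, with $C$ so large that $\chi-4\Delta u_i$ is favourable for every $i$. By (7), this offset satisfies the hypotheses of Lemmas 5 and 7.

Fix $i$, and put
$$
g=W^{\mathsf T}u_i,\qquad w=m^{-1/2}\sum_{j\le m}\sigma_{ij}w_{ij},\qquad\Psi(\beta,x)=\Lambda_T^{(i)}\{\xi+(W-u_ig^{\mathsf T})\theta+xu_i\}.
$$
Given $(\xi,y)$, the objects $g$, $w$ and $\Psi$ are independent, and $\Psi$ is nondecreasing in $x$. Let $H^{(i)}=\sup_{\mathcal B}\Lambda_T^{(i)}(\xi+W\theta)$. Lemma 4(b) gives $T'(1,\theta')\in\mathcal B$ with
$$
\Lambda_{T'}^{(i)}(\xi+\chi+W\theta')\ge H^{(i)}-2/n,\qquad w^{\mathsf T}\theta'\ge(\tan\varphi)\,g^{\mathsf T}\theta'-6RL^{1/2}. \tag{9}
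$$
By a union bound, this and the Gaussian bounds below hold whp for all $i$ at once.

The first inequality in (9) and both parts of Lemma 7 imply $S^{(i)\mathsf T}W\theta'\ge c\Gamma$. By (7), the rows outside the support of $S^+$ contribute at most $2p^{1/2}R\|S-S^+\|=o_P(\Gamma)$. Hence whp
$$
g^{\mathsf T}\theta'\ge c\Gamma/\|S\|\ge rp^{1/2}/L .
$$
The residuals $\sigma_{ij}w_{ij}-m^{-1/2}w$ are independent of $\theta'$, so their inner products with $\theta'$ have size at most $3RL^{1/2}$. The second inequality in (9) now gives
$$
\sigma_{ij}w_{ij}^{\mathsf T}\theta'\ge cn^{-\eta}d_n/L-9RL^{1/2}\ge3d\qquad(j\le m).
$$
Thus $\theta'$ moves every entry of row $i$ favourably by at least $3d$. Since $M\le d$ and $T_0d\to\infty$, Lemma 3(a) and the bound for reference rows show that the loss of row $i$ at this point is at most $\iota_i$. Here $\iota_i=\rho\log(1+b_i/d)+C$ for contested rows and $\iota_i=C/(T_0d)$ otherwise. Restoring the row in (9) gives
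$$
H^{(i)}\le H_\chi+\iota_i+2/n. \tag{10}
$$

We next remove the offset. Choose a point of $\mathcal B$ within $1/n$ of $H_\chi$. By Lemma 5, its observed entry is at least $x_l/2$ in every row $l$ of the support of $S^+$. Lemma 3(a), (7) and (8) yield
$$
H_\chi-H_0\le\frac1n+C\Delta n^{-1/2}\sum_{\mathcal A_0}x_l^{-2}=o_P(1).
$$
Together with (10), this shows that at every point of $\mathcal B$, with $a=\xi+W\theta$,
$$
\min\{f_T(a_i),13\rho L\}=\Lambda^{(i)}_T(a)-\Lambda_T(a)\le H_0-\Lambda_T(a)+\iota_i+o_P(1). \tag{11}
$$
Whp $\iota_i\le2\rho L$ for all $i$, so the cap is inactive wherever $\Lambda_T(a)\ge H_0-1$. Hence $\sup_{\mathcal B}\ell=H_0$. A global maximizer lies in $\mathcal B$ by Lemma 8, and it therefore has $\Lambda_T(a)=H_0$. The claims follow from Lemma 5 and (11). ∎

### 4.3 The score equations

*Proof of Theorem 2.* Suppose that $\beta=T(1,\theta)\in\mathcal B$ is a global maximizer. Put $a=\xi+W\theta$, $\gamma=Ta$ and $\mu_i=-\nabla f_T(a_i)$, so that $\mu_e$ has sign $\sigma_e$. Differentiation in $\theta$ and in $T$ gives
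$$
W^{\mathsf T}\mu=0,\qquad\mu^{\mathsf T}\gamma=0. \tag{12}
$$
We show that the first equation forces $\mu^{\mathsf T}\gamma>0$.

Let $\omega=r^{2/3}$, so that $M\le\omega$ and, by Proposition 2, $\|W\theta\|_\infty\le\omega/2$. Divide the rows into three groups.

- Clean rows lie outside $\mathcal A_\omega$.
- Corner rows lie in $\mathcal A_\omega$ and have $\xi_{i,y_i}<\omega$.
- Bulk rows are the remaining rows of $\mathcal A_\omega$.

Let $S^{\rm b}$ be the restriction of $S$ to bulk rows, on which $S_i=-\nabla f_\infty(\xi_i)$. Let $\Phi_0,\Phi_1,\Phi_2$ be the $\ell_1$ norms of $\mu-S^{\rm b}$ on the clean, corner and bulk rows. Put $P=(np/L)^{1/2}$. Lemmas 3(b) and 6 and (7) give
$$
\Phi_2=O_P(n\omega L^3)=o_P(P),\qquad\|S\|=o_P(P).
$$

Let $u$ be the unit vector that is constant and positive on the observed entries of core rows and zero elsewhere. Put $g=W^{\mathsf T}u$ and $v=Wg/\|g\|$. Then $v-\|g\|u$ is a standard Gaussian vector in $u^\perp$. Since $u^{\mathsf T}S^{\rm b}\ge cn^{1/2}$, whp
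$$
\|v\|_\infty\le CL^{1/2},\qquad v^{\mathsf T}S^{\rm b}\ge c(np)^{1/2}.
$$
As $v^{\mathsf T}\mu=0$, it follows that $\Phi_0+\Phi_1+\Phi_2\ge cP$.

Let $U$ be the set of entries of corner rows. It is determined by $(\xi,y)$, and Lemma 6 gives $|U|\le n\omega^2L^2=pr^{1/3}L^2$ whp. The least-norm solution $\theta_U$ of $(W\theta_U)_e=\sigma_e$, $e\in U$, therefore has norm at most $Cr^{1/6}L$. Given $\theta_U$, the other entries of $W\theta_U$ are independent $N(0,\|\theta_U\|^2)$ variables. The identity $\mu^{\mathsf T}W\theta_U=0$ then gives, whp,
$$
\Phi_1\le r^{1/6}L^2(\|S\|+\Phi_0+\Phi_2).
$$
Combining these estimates,
$$
\Phi_0\ge cP,\qquad\Phi_1\le r^{1/6}L^3\Phi_0. \tag{13}
$$

We now bound $\mu^{\mathsf T}\gamma$ group by group. A clean row is not contested, so its loss is $o(1)$. Its constrained entries therefore have $\sigma_e\gamma_e\ge1$. Its other entries have $\gamma_e\le-T\omega/2\le-1$. Hence $\mu_i^{\mathsf T}\gamma_i\ge\|\mu_i\|_1$. For a reference row, (1) also gives $\mu_i^{\mathsf T}\gamma_i\ge cT\tau(\gamma_{i1})$. The clean rows thus contribute at least $\Phi_0/2+cTV(\beta)$.

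For the other rows put $\psi(s)=s\lambda'(s)-\rho$. Suppressing $i$ and summing over $k\le m$,
$$
\mu_i^{\mathsf T}\gamma_i=T\Big\{\rho h_J+(1-h_y)\psi(\gamma_y)-\sum_{k\ne y}h_k\psi(\gamma_k)\Big\}. \tag{14}
$$
Here $|\psi(s)|\le C(1+s)^{-\rho_0}$ for $s\ge0$, and $-C\le\psi(s)<0$ for $s<0$.

On a bulk row, (1) gives $h_k\psi(\gamma_k)\le C\gamma_y^{-\rho_0}$. So (14) is at least $-CT(T\xi_y)^{-\rho_0}$. By (6) and $T\ge T_0$, the bulk rows contribute at least
$$
-o_P(1)TV(\beta)-O_P(nrL^4)=-o_P(1)TV(\beta)-o_P(P).
$$

For all $s$ we have $-C(1+s_-)\lambda'(s)\le\psi(s)\le C\lambda'(s)$. On a corner row, (14) is therefore at least $-C\{1+(\gamma_y)_-\}\|\mu_i\|_1$. We claim that $1+(\gamma_y)_-\le n^{3\eta}$. If the row is not contested, its loss is $o(1)$ and $\gamma_y>0$. If it is contested and $\xi_k=b_i$, Proposition 2 gives
$$
\frac{1+\tau(\gamma_k)}{\tau(\gamma_y)}\le C(1+b_i/d)^\rho .
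$$
When $b_i\ge2\|W\theta\|_\infty$, the numerator is at least $c(1+Tb_i)^\rho$, so $\tau(\gamma_y)\ge c$. Otherwise $1+b_i/d\le n^{2\eta}L$, so $\tau(\gamma_y)\ge c(n^{2\eta}L)^{-\rho}$. The claim follows from (1). By (13), the corner rows contribute at least $-Cn^{3\eta}r^{1/6}L^3\Phi_0=-o(\Phi_0)$.

The three contributions have a positive sum whp. This contradicts (12). ∎

## 5 The phase boundary

For $0<\alpha<1$ define
$$
D(\alpha)=\max\Big\{1-\frac{3\alpha}2,\ \frac{3(1-\alpha)}4\Big\},\qquad
\nu_*(\alpha)=\max\Big\{1-\alpha,\ \frac{1+(\rho-1)D(\alpha)}\rho\Big\},
$$
and
$$
\nu_{\rm esc}(\alpha)=\begin{cases}\rho^{-1}\min\{1+(\rho-1)(1-3\alpha/2),\ 3(1-\alpha)\},&\rho<3,\\ 1-\alpha,&\rho\ge3.\end{cases}
$$

**Theorem 3 (Phase boundary).** Consider a correctly specified model with $J\ge3$ categories and a power link of index $\rho\ge1$. Let $p=n^{\alpha+o(1)}$ and $t=n^{\nu+o(1)}$, where $0<\alpha<1$ and $\nu>0$. Then
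$$
\Pr(\text{a finite maximum likelihood estimator exists})\longrightarrow\begin{cases}1,&\nu<\nu_*(\alpha),\\0,&\nu>\nu_*(\alpha).\end{cases}
$$
The data overlap whp for all $(\alpha,\nu)$. The probability that an escape direction exists tends to zero if $\nu<\nu_{\rm esc}(\alpha)$, and to one if $\nu>\nu_{\rm esc}(\alpha)$.

*Proof.* Overlap is Proposition 1(c). Note that $d_n=n^{-D(\alpha)+o(1)}$, so
$$
N(d_n)=n^{1+(\rho-1)D(\alpha)-\rho\nu+o(1)} .
$$

If $\nu<1-\alpha$, then (3) with $u=1/t$ gives $Q\ge cn/t^3\gg r^2p$ whp. By Proposition 1(a), $\mathcal C=\{0\}$ and a maximizer exists. If $1-\alpha\le\nu<\nu_*$, then $N(n^\varepsilon d_n)\to\infty$ for small $\varepsilon$. Hence $M\ge n^\varepsilon d_n$ whp and Theorem 1 applies. If $\nu>\nu_*$, then for small $\varepsilon$ we have $t\ge n^\varepsilon/r$ and $LN(n^{-\varepsilon}d_n)\to0$. Hence $M\le n^{-\varepsilon}d_n$ whp and Theorem 2 applies.

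For escape, Proposition 1 requires us to compare $Q$ with $r^2p=n^{3\alpha-2+o(1)}$. The case $\nu<1-\alpha$ has been settled. Three cases remain.

- If $\rho\ge3$ and $\nu>1-\alpha$, then (4) gives $Q=o_P(r^2p)$.
- If $\rho<3$ and $\alpha\ge2/3$, then $\nu_{\rm esc}=3(1-\alpha)/\rho$. Above this value, (4) gives $Q=o_P(r^2p)$. Below it, (3) with $u=1$ gives $Q\ge cnt^{-\rho}\gg r^2p$ whp.
- If $\rho<3$ and $\alpha<2/3$, then $\nu_{\rm esc}$ is the value at which $N(rp^{1/2})=n^{o(1)}$. Below it, $M\ge n^\varepsilon rp^{1/2}$ whp for small $\varepsilon$. Above it, $M\le n^{-\varepsilon}rp^{1/2}$ whp, and (4) gives $Q=o_P(r^2p)$. ∎

Comparing the formulae shows that $\nu_{\rm esc}<\nu_*$ exactly when $\alpha>2/3$ for $\rho=1$, and exactly when $\alpha>\max\{1/3,(\rho-1)/(\rho+3)\}$ for $\rho>1$. In these ranges the data overlap and admit an escape direction on both sides of the existence boundary. The transition takes place while each geometric condition of Sablica et al. (2026b) keeps the same truth value. Table 1 gives some cases.

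**Table 1.** Critical signal exponents for $p=n^\alpha$. The first line is the binary logistic result of Chardon et al. (2024). The other lines follow from Theorem 3.

| Link | Critical exponent | Boundary inside the plateau regime |
|---|---|---|
| Logit, binary | $1-\alpha$ | not applicable |
| Cauchit | $1$ | $\alpha>2/3$ |
| Student $t_2$ | $\max\{1-3\alpha/4,\ (7-3\alpha)/8\}$ | $\alpha>1/3$ |
| Student $t_3$ | $\max\{1-\alpha,\ (5-3\alpha)/6\}$ | $\alpha>1/3$ |
| Student $t_5$ | $\max\{1-\alpha,\ (4-3\alpha)/5\}$ | $\alpha>1/2$ |

For the Cauchit link the critical window can also be resolved.

**Corollary 2 (Critical law for the Cauchit link).** Consider the correctly specified Cauchit model with $p=n^{\alpha+o(1)}$, $0<\alpha<1$, and $(n\log n)/t\to x\in(0,\infty)$. The probability that a finite maximum likelihood estimator exists converges to
$$
1-\exp\{-K_JD(\alpha)x\},\qquad K_J=\frac{(J-1)2^{3-J}}{\pi(2\pi)^{1/2}} .
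$$

*Proof.* Here $\tau(s)\sim\pi s$ and $\tau(-s)\sim1/(\pi s)$ as $s\to\infty$. Let $u=n^{-b+o(1)}$ with $0<b<1$. Entry $j$ has depth $v>u$ if $y=J$ and $\xi_j=v$, or if $y=j$ and $\xi_j=-v$. When all other entries are negative, each of these $2m$ cases has total probability
$$
\{1+o(1)\}\,2^{1-m}\int_u^\infty\frac{e^{-v^2/2}}{(2\pi)^{1/2}\pi tv}\,dv .
$$
Cases with another positive entry have probability $o(L/t)$. Indeed, if that entry is $v'$, the response probability is at most $C/\{t(v+v')\}$ for $y=J$, and at most $C/\{tv(1+tv')\}$ for $y=j$.

A row therefore has an entry deeper than $u$ with probability $\{K_Jb+o(1)\}L/t$, and $\Pr(M\le u)\to\exp(-K_Jbx)$. Apply Theorem 1 with $u=n^\varepsilon d_n$ and Theorem 2 with $u=n^{-\varepsilon}d_n$, and let $\varepsilon\downarrow0$. ∎

## 6 Discussion

The plateau regime occupies an open part of the phase diagram, and a sharp rule governs it. Above $\nu_*$, a correctly specified heavy-tailed model has no maximum likelihood estimator, although the data pass the pairwise separation check. Between $\nu_{\rm esc}$ and $\nu_*$, escape directions exist, but fitting the deepest observation costs them more than a finite parameter loses by giving it up. The same mechanism yields the robustness to complete separation in Corollary 1.

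The results have definite limits. They concern Gaussian alternative-specific covariates with a common coefficient vector and no intercepts, and tail indices $\rho\ge1$. For $\rho>1$ the boundary is located on the scale of exponents, and we have not found the limiting probability on the critical curve. In the proportional regime we prove existence below a constant $\kappa_0$ that is free of the signal strength, but we do not identify the best constant. Designs with a separate coefficient vector for each category would need a version of Lemma 4 that controls several predictors at once.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Lemma 1

If all entries of $\xi_i$ are negative, then $y_i=J$ with conditional probability at least $1/J$. Hence whp there are $n'\ge cn\omega$ reference rows with $-\omega\le\xi_{i1}<0$.

Halfspaces in $\mathbb R^{p-1}$ have Vapnik–Chervonenkis dimension $p$. Their empirical frequencies among these $n'$ vectors $w_{i1}$ are therefore whp uniformly within $C(p/n')^{1/2}$ of their probabilities, by Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. For large $K$ this error is below $1/10$. A standard normal variable exceeds $1/2$ with probability above $3/10$. Thus, for every $\beta=(\beta_1,\beta_\perp)$, at least $n'/5$ of these rows satisfy
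$$
z_{i1}^{\mathsf T}\beta\ge\beta_1\xi_{i1}+\|\beta_\perp\|/2 .
$$
For $\beta\ne0$ the right side is positive unless $\beta_1>0$ and $\|\beta_\perp\|\le2\omega\beta_1$. This proves the first claim. The right side is also at least $-1$ if $\beta_1<1/\omega$. Outside the set described in the second claim we therefore have $V(\beta)\ge\tau(-1)n'/5$. ∎

### S1.2 Proof of Lemma 2

We may assume that $\mathcal K$ is nonempty. Put $k(u)=\max_{x\in\mathcal K}(-u^{\mathsf T}x)$. If the image of the ball under $W$ misses $\mathcal K$, a separating hyperplane gives
$$
\min_{\|u\|=1}\max_{\|\theta\|=r_0}\{u^{\mathsf T}W\theta+k(u)\}<0 .
$$
We use Gordon's inequality in the form of Thrampoulidis et al. (2015, Theorem 3), which holds for compact index sets and continuous $k$. It bounds the probability of this event by twice the probability that
$$
\min_{\|u\|=1}\max_{\|\theta\|=r_0}\{\|\theta\|G^{\mathsf T}u+\|u\|G'^{\mathsf T}\theta+k(u)\}\le0,
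$$
where $G'$ is an independent standard Gaussian vector in $\mathbb R^{p-1}$. The left side is at least $r_0\|G'\|-\operatorname{dist}(r_0G,\mathcal K)$, and $\|G'\|>p^{1/2}/2$ whp. ∎

### S1.3 Proof of Lemma 3

(a) The partial derivatives have absolute values $T\lambda'(Ta_y)(1-h_y)$ and $T\lambda'(Ta_k)h_k$. By (1), they are at most $C/x$ for every coordinate with $|a_k|\ge x$. If $|a_k|<x$, the derivative is at most
$$
T\tau'(Ta_k)/\tau(Tx)\le CT(1+Tx)^{\rho-1}/(1+Tx)^\rho\le C/x .
$$
If $Tx\ge1$, the last relation in (1) shows that the numerator and denominator of $h_y$ differ from $c_+(Tx)^\rho$ and $c_+\sum_k(Ta_k)_+^\rho$ by factors $1+O\{(Tx)^{-\rho_0}\}$. These factors are bounded away from zero, which gives the second claim.

(b) If $\zeta(a)\le2\omega$, use (a). Otherwise no coordinate changes sign, each changes by a relative amount at most $\omega/\zeta(a)$, and $1/(T|a_k'|)\le2\omega/\zeta(a)$. For a positive coordinate, $h_k$ and $T\lambda'(Ta'_k)$ therefore differ from their limiting values at $a$ by factors $1+O\{\omega/\zeta(a)\}$. By (a), the error in its partial derivative is at most $C\omega/\{x\zeta(a)\}$. For a negative coordinate the limiting derivative is zero, while $T\lambda'(Ta'_k)\le C/\zeta(a)$ and $h_k\le C/(Tx)\le C\omega/x$.

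(c) Write $f_\infty(a)=\rho\log\|a_+\|_\rho-\rho\log a_y$. The function $\|a_+\|_\rho$ is convex and Lipschitz, and its value at $a$ is at least $x$. Suppose that $\|a'-a\|\le cx$. Bound this function and $-\log a_y$ below by their tangents, and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Together with (a), this proves the inequality.

If $\|a'-a\|>cx$, replace $a'_y$ by $\max(a'_y,x)$. This increases neither the loss nor the distance from $a$. Then (a) gives
$$
f_T(a')\ge f_\infty(a)-C\|a'-a\|/x-C(Tx)^{-\rho_0}.
$$
The quadratic term in the statement absorbs both this linear term and the gradient term. Finally, $\|\nabla f_\infty(a)\|\le C/x$, so the right side of the statement is at most $f_\infty(a)+1$ once its constant is large enough. ∎

### S1.4 Proof of Lemma 4

Put $g_\varphi=g\cos\varphi+w\sin\varphi$ and $w_\varphi=w\cos\varphi-g\sin\varphi$. These are again independent standard Gaussian vectors. Define $F_\varphi$ as $F$ with $g_\varphi$ in place of $g$. We may assume that $\|g\|,\|g_\varphi\|\le2p^{1/2}$. Points close to a supremum are chosen measurably from a fixed countable dense subset of $\mathcal B$.

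If $\theta$ is a function of $g$, then $|w^{\mathsf T}\theta|\le3RL^{1/2}$ with probability $1-O(n^{-4})$. In that case
$$
|(g_\varphi-g)^{\mathsf T}\theta|\le\varphi^2Rp^{1/2}+3\varphi RL^{1/2}\le2\Delta. \tag{S1}
$$
If $\theta$ is a function of $g_\varphi$, the same argument with $w_\varphi$ gives (S1). Apply this to points within $1/n$ of the two suprema. By monotonicity, for each fixed $x$,
$$
F(x)\le F_\varphi(x+2\Delta)+1/n,\qquad F_\varphi(x)\le F(x+2\Delta)+1/n \tag{S2}
$$
with probability $1-O(n^{-4})$.

(a) Suppose that $w^{\mathsf T}\theta\ge12\varphi Rp^{1/2}$. Since $\sin\varphi\ge\varphi/2$, we have $g_\varphi^{\mathsf T}\theta\ge g^{\mathsf T}\theta-\Delta+6\Delta$. Hence
$$
\Psi(\beta,g^{\mathsf T}\theta)\le F_\varphi(-5\Delta)\le F(-3\Delta)+1/n .
$$
For the other sign, replace $w$ by $-w$.

(b) Choose $\beta$, as a function of $g_\varphi$, within $1/n$ of $F_\varphi(2\Delta)$. By (S1) and (S2),
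$$
\Psi(\beta,g^{\mathsf T}\theta+4\Delta)\ge F_\varphi(2\Delta)-1/n\ge F(0)-2/n .
$$
Finally, $w=g\tan\varphi+w_\varphi/\cos\varphi$, where $\cos\varphi\ge1/2$ and $|w_\varphi^{\mathsf T}\theta|\le3RL^{1/2}$. ∎

### S1.5 Proof of Lemma 5

Whp all $\|w_e\|\le2p^{1/2}$, which gives $\|W\theta\|_\infty\le2Rp^{1/2}$. Put $\varphi=C_1r^{-1/4}(L/p)^{1/2}$ with $C_1\ge3$. If $\varphi>1$, this first bound suffices. Otherwise Lemma 4 is available, with
$$
12\varphi Rp^{1/2}=24KC_1r^{3/4}L^{1/2},\qquad\Delta=2KC_1^2Ln^{-1/2}.
$$

Fix an entry $e$ in row $i$. Let $u$ be the unit vector that is constant and positive on the observed entries of the core rows other than $i$, and zero elsewhere. Put $g=W^{\mathsf T}u$, $w=w_e$ and
$$
\Psi(\beta,x)=\Lambda_T^{(i)}\{\xi+\chi+(W-ug^{\mathsf T})\theta+xu\}.
$$
Given $(\xi,y)$, these three objects are independent, and $\Psi$ is nondecreasing in $x$.

Since $\|W\theta\|^2\le CnR^2$ and $\kappa_0$ is small, for every point of $\mathcal B$ at least half of the core rows have no entry moved by more than $1/8$. For $a\in[1/2,3]^m$ and $T\ge1$ the cap is inactive. Moreover, (1) and $m\ge2$ give
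$$
-\partial f_T(a)/\partial a_1=T\lambda'(Ta_1)(1-h_1)\ge c .
$$
The entries of $3\Delta u$ are $o(1)$. Subtracting this vector thus lowers the capped log-likelihood by at least $cn^{1/2}\Delta$, so $F(-3\Delta)\le F(0)-cC_1^2L$.

The cap gives $F(0)\le H_\chi+13\rho L$, and $\Lambda_T\le\Lambda_T^{(i)}$. By Lemma 4(a), any point with $|w_e^{\mathsf T}\theta|\ge24KC_1r^{3/4}L^{1/2}$ has capped log-likelihood at most
$$
H_\chi+13\rho L-cC_1^2L+1/n .
$$
This is below $H_\chi-3$ for large $C_1$. A union bound over the $nm$ entries completes the proof. ∎

### S1.6 Proof of Lemma 6

Let $\omega\le x\le1$, so that $tx\ge1$. If $|\xi_{ij}|\le x$ and $\xi_{ik}=b\ge x$, then $y_i=j$ has conditional probability at most $C(x/b)^\rho$. Hence
$$
\Pr(i\in\mathcal A_\omega,X_i\le x)\le Cx\Big\{x+\int_x^\infty(x/b)^\rho e^{-b^2/2}\,db\Big\}. \tag{S3}
$$
The right side is at most $Cx^2$ for $\rho>1$ and at most $Cx^2\log(2/x)$ for $\rho=1$. This proves the first claim.

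For $\omega\le x'\le x\le1$, we also have
$$
\Pr\{i\in\mathcal A_\omega,\ X_i\le x,\ \zeta(\xi_i)\le x'\}\le CLxx'.
$$
If the observed entry attains $\zeta$, this follows from (S3) at $x'$. Otherwise it follows from the boundedness of the Gaussian density. Rows with $X_i>1$ are covered by $\Pr\{\zeta(\xi_i)\le x'\}\le Cx'$. Summation over dyadic ranges and Markov's inequality give the two displayed sums.

If $\rho\ge2$, then (6) follows from the first sum. If $\rho<2$, then (S3) gives $\sum_{\mathcal A_\omega}X_l^{-\rho}=O_P(n)$, and it suffices to show that $V^{(i)}(\beta)\ge cnLT^{-\rho}$.

Give each reference row with $-1\le\xi_{l1}\le-r^{1/4}$ the weight $|\xi_{l1}|^{-\rho}\le r^{-1/2}$. The total weight has mean at least $cnL$, and by Chebyshev's inequality it is whp at least half its mean. At most $Cnr^{3/2}L^4$ of these rows have $|w_{l1}^{\mathsf T}\theta|>r^{1/4}/2$. Together with row $i$, they carry weight at most $CnrL^4+r^{-1/2}=o(n)$. Each remaining row contributes at least $c(T|\xi_{l1}|)^{-\rho}$ to $V^{(i)}(\beta)$. ∎

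### S1.7 Proof of Lemma 7

(a) Let $\tilde S$ retain from $S$ the observed entries with $\xi_{i,y_i}\ge r^{1/4}$. Consider rows with $y_i=1$, $\xi_{i1}=x\in[r^{1/4},1/2]$, $\xi_{i2}=b\in[x,1]$ and all other entries negative. They have $S_{i1}\ge\rho/(2x)$, so
$$
\mathbb E\|\tilde S\|^2\ge cn\int_{r^{1/4}}^{1/2}x^{-2}\int_x^1(x/b)^\rho\,db\,dx\ge cI^2 .
$$
The summands are bounded by $Cr^{-1/2}=o(n)$. Hence $\|\tilde S\|\ge cI$ whp.

Put $\omega_e=\min(|\xi_e|/2,rL)$. For a small constant $c_1$, let
$$
\mathcal K=\{x:\ |\xi_e+x_e-\bar\xi_e|\le\omega_e\text{ for all }e,\quad S^{\mathsf T}(\xi+x-\bar\xi)\ge c_1\Gamma\}.
$$
Let $\tilde G_e$ be the nearest point to $r_0G_e$ in $[-\omega_e/2,\omega_e/2]$, and consider
$$
x=\bar\xi-\xi+\tilde G+\frac{r_0p^{1/2}}8\,\frac{\tilde S}{\|\tilde S\|}.
$$
The nonzero entries of the last term are at most $Cr^{5/4}\le\omega_e/2$. Given $(\xi,y)$, the $\tilde G_e$ are independent and symmetric, so $S^{\mathsf T}\tilde G=O_P(rI)=o_P(\Gamma)$. Thus $x\in\mathcal K$ whp. By (2), (7) and $\|G\|_\infty=O_P(L^{1/2})$, we also have $\|x-r_0G\|\le r_0p^{1/2}/2$ whp.

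Lemma 2 gives $\theta$ with $\|\theta\|\le R$ and $W\theta\in\mathcal K$. The vector $a=\xi+W\theta$ has the signs of $\bar\xi$. As $T\to\infty$, the loss of every row that is not contested tends to zero. For a contested row, Lemma 3(b) with $\omega=rL$ gives
$$
f_\infty(a_l)\le f_\infty(\bar\xi_l)-S_l^{\mathsf T}(a_l-\bar\xi_l)+\frac{Cr^2L^2}{x_l\max\{rL,\zeta(\xi_l)\}} .
$$
By Lemma 6 the remainders sum to $O_P(nr^2L^5)=o_P(\Gamma)$. Omitting one row changes the linear term by at most $CrL\|S\|=o_P(\Gamma)$. This proves (a).

(b) Whp $f_\infty(\bar\xi_l)\le2\rho L$ on all contested rows, and $T_0\delta\to\infty$. Lemma 3(c) at $\bar\xi_l$ therefore applies to their capped losses. The reference rows have total capped loss at least $V^{(i)}(\beta)/2$, and the other losses are nonnegative. It remains to bound the error terms.

Put $v=\xi+\chi-\bar\xi$, so that $\|v\|=O_P(rp^{1/2}L^{-1/4})$. Its contribution to the linear term is at most $\|S\|\|v\|=o_P(\Gamma)$. The Gaussian operator norm bound, with diagonal weights $1/x_l$, gives
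$$
\sum_{\mathcal A_0}\frac{\|v_l+(W\theta)_l\|^2}{x_l^2}\le\frac{2\|v\|^2}{\delta^2}+Ck^2R^2\Big(\sum_{\mathcal A_0}x_l^{-2}+\frac p{\delta^2}\Big).
$$
This is $k^2o_P(\Gamma)$, because $r^2I^2=o(\Gamma)$ and $r^2p/\delta^2=\Gamma L^{-1/4}$. Finally, (6) bounds the terms $C(Tx_l)^{-\rho_0}$ in total by $V^{(i)}(\beta)/4+O_P(nr^2L^6)$ whp, and $nr^2L^6=o(\Gamma)$. ∎

### S1.8 Proof of Lemma 8

Write $\ell=\ell_1+\ell_2$. Here $\ell_1$ is the log-likelihood of the indicators of $\{y_i=J\}$, and $\ell_2$ is the conditional log-likelihood given these indicators. With $\gamma_{ij}=z_{ij}^{\mathsf T}\beta$, the conditional probabilities are $q_{ij}=\tau(\gamma_{ij})/\sum_{k\le m}\tau(\gamma_{ik})$.

Partition $\mathbb R^p$ according to the signs of $\gamma_{ij}-s$ and $\gamma_{ij}-s\gamma_{ik}$, for all $i,j,k$ and all $s\in n^{-3}\mathbb Z\cap[-n^3,n^3]$. A family of $n'$ affine functions on $\mathbb R^p$ has at most $(2n'+1)^p$ sign patterns, so there are at most $e^{CpL}$ cells. On each cell, $\tau(\gamma_{ij})/\{\tau(\gamma_{ij})+\tau(\gamma_{ik})\}$ varies by $O(n^{-3/2})$. There are three cases.

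- If both predictors lie in $[-n^3,n^3]$, each varies by at most $n^{-3}$, and $\lambda'$ is bounded.
- If one lies outside this interval, and the other has the opposite sign or size at most $\lceil n^{3/2}\rceil$, the ratio is within $O(n^{-3/2})$ of a fixed value in $\{0,1\}$.
- Otherwise both odds follow the same power law up to factors $1+O(n^{-3/2})$. The quotient of the smaller absolute predictor by the larger varies by at most $n^{-3}$.

It follows that each $q_{ij}$ varies by $O(n^{-3/2})$ on a cell. Conditionally on the covariates and the indicators,
$$
\mathbb E\sup_{\rm cell}e^{\ell_2(\beta)-\ell_2(\beta_0)}\le\prod_{i:\,y_i\ne J}\ \sum_{j\le m}\sup_{\rm cell}q_{ij}\le(1+Cn^{-3/2})^n\le2 .
$$
Markov's inequality and a union bound give $\sup\ell_2\le\ell_2(\beta_0)+CpL$ whp.

At $\beta_0$ we have $\min(h_{iJ},1-h_{iJ})\le C/\{1+t\zeta(\xi_i)\}$. Integrating the binary entropy gives
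$$
-\mathbb E\ell_1(\beta_0)\le Cnt^{-1}\log^2(2t)=o(p).
$$
A global maximizer $\hat\beta$ therefore satisfies $V(\hat\beta)\le-2\ell_1(\hat\beta)\le CpL$ whp. Lemma 1 with $\omega=rL^2$ shows that $\hat\beta=T(1,\theta)$ with $T\ge T_0$ and $\|\theta\|\le L^2R$.

Now apply Lemma 7 with $i=0$, $\chi=0$ and $k=L^2$. Since $B_0\le\ell(\hat\beta)\le\Lambda_T(\xi+W\theta)$,
$$
V(\hat\beta)/4\le2p^{1/2}\|S\|L^2R+L^4o_P(\Gamma)=O_P(pr^{1/2}L^5)=o_P(p).
$$
A second application of Lemma 1, with $\omega=Kr$, gives $\|\theta\|\le R$. ∎
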